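# Sharp Conditions for Bounded and Convergent Multipliers in a Generalized Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiplier algorithm of Zhu, Tang, Wang and Ding rescales the inequality constraints by a convex function $\phi$, solves its subproblems globally, and requires $c_k\ge a_k\max\{1,|\lambda^k|^2,|\mu^k|^2\}$ with $a_k=k$. When the primal iterates converge, its multipliers are bounded under the Mangasarian–Fromovitz condition and convergent under linear independence. We determine exactly when these guarantees extend to affine constraints and to constant rank conditions. We allow any weights $a_k\to\infty$, and any admissible $\phi$ that is the identity or is smooth near $0$ with finite order of contact with the identity there. For affine constraints, boundedness is guaranteed if and only if $\phi$ is the identity or $\phi'''(0)<\phi''(0)^2$. Convergence is guaranteed if and only if $\phi$ is the identity. Under the relaxed constant rank condition, each criterion must be supplemented by $\sum 1/a_k<\infty$, which the original weights just fail. Under constant rank of the subspace component, the supplemented criterion still characterizes boundedness, while convergence is never guaranteed.

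**Key–Words:** multiplier algorithm, dual convergence, constraint qualification, counterexample

## 1 Introduction

The method of multipliers of Hestenes [13] and Powell [19] produces estimates of the Lagrange multipliers along with approximate solutions. For convex programs these estimates converge whenever a multiplier exists, by Rockafellar's proximal point analysis [20]. Without convexity their behavior is harder to predict, especially when the multiplier is not unique.

We study the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m;\qquad h_j(x)=0,\ j=1,\dots,l.
$$

All functions are $C^2$ on $\mathbb R^n$, the feasible set is nonempty, and $f$ is bounded below on $\mathbb R^n$. The optimal value is denoted by $v$, and the set of KKT multipliers at a feasible point $x$ by $\Lambda(x)$.

Zhu, Tang, Wang and Ding [21] introduced an augmented Lagrangian for $(P)$ that depends on a convex function $\phi$ and is the classical one when $\phi(t)\equiv t$. Their algorithm does not safeguard the multipliers. It instead keeps the $k$th penalty parameter above $k$ times their squared norm. Theorem 7 of [21] concerns runs with $x^k\to x^*$. It states that the multipliers are bounded under the Mangasarian–Fromovitz constraint qualification (MFCQ) and convergent under linear independence. This does not cover all linearly constrained problems.

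Much more is known for the safeguarded quadratic method. Its multipliers are bounded under constant rank conditions [3], and the error bound condition is the weakest qualification with this property [2]; see also [15]. Updates without a fixed safeguard are treated in [7, 8] under a strengthened form of quasinormality. Local dual convergence of the classical method holds under second-order sufficiency [12]. On the negative side, Kanzow and Steck [16] show that the unsafeguarded method can fail when subproblems are solved only to stationarity. Dolgopolik [9] exhibits iterates that oscillate between two solutions. To our knowledge, the dependence of dual boundedness and convergence on $\phi$, and on the factor $k$, has not been determined.

In this paper we determine it for every admissible $\phi$ satisfying condition $(A_4)$ below, which includes all analytic ones. We replace the factor $k$ by arbitrary positive weights $a_k\to\infty$. The decisive conditions are

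$$
(B)\quad \phi(t)\equiv t\ \text{ or }\ \phi'''(0)<\phi''(0)^2,
\qquad\qquad
(S)\quad \sum_k \frac1{a_k}<\infty .
$$

For runs with convergent primal iterates, $(B)$ is necessary and sufficient to guarantee bounded multipliers under affine constraints. Under the constant rank conditions recalled in Section 2, the exact requirement is $(B)$ together with $(S)$. No nonlinear $\phi$ in our class guarantees convergent multipliers, even under affine constraints. Theorem 15 gives the full classification.

The failures occur on very simple problems. Take the admissible function $\phi(t)=(t+e^t-1)/2$ and the smallest penalties allowed in [21]. Then the multipliers are unbounded, from every starting point, on

$$
\min\ x^4+xy+y^2\quad\text{s.t.}\quad y\le0,\ \ -y\le0 .
$$

Section 2 describes the algorithm and proves the positive results. Section 3 constructs the matching counterexamples, and Section 4 concludes.

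## 2 Multiplier Algorithms

Write $u_+=\max\{0,u\}$, and let $|\cdot|$ be the Euclidean norm. Put

$$
\psi(t,\lambda)=\tfrac12\big[(\phi(t)+\lambda)_+^2-\lambda^2\big],\qquad
U(t,\lambda)=\partial_t\psi(t,\lambda)=(\phi(t)+\lambda)_+\,\phi'(t).
$$

The augmented Lagrangian of [21] is

$$
L(x,\lambda,\mu,c)=f(x)+\langle\mu,h(x)\rangle+\frac c2|h(x)|^2+\frac1c\sum_{i=1}^m\psi(cg_i(x),\lambda_i).
$$

Throughout we assume the following. The first three conditions are those of [21].

$(A_1)$ $\phi:\mathbb R\to\mathbb R$ is convex and $C^1$;

$(A_2)$ $\phi(0)=0$ and $\phi'(0)=1$;

$(A_3)$ $\phi(t)\to-\infty$ as $t\to-\infty$;

$(A_4)$ either $\phi(t)\equiv t$, or $\phi$ is $C^\infty$ near $0$ and $\phi^{(j)}(0)\ne0$ for some $j\ge2$.

Set $\kappa=\phi''(0)\ge0$. If $\kappa=0$, then $0$ is a local minimizer of $\phi''$, so $\phi'''(0)=0$. Thus a nonlinear $\phi$ satisfying $(B)$ has $\kappa>0$.

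**Algorithm 1.** Fix positive weights $a_k\to\infty$.

*Step 0.* Choose $x^0$, $\lambda^0\ge0$, $\mu^0$ and $c_0>0$. Set $k=0$.

*Step 1.* Set $\lambda_i^{k+1}=U(c_kg_i(x^k),\lambda_i^k)$ and $\mu^{k+1}=\mu^k+c_kh(x^k)$. Choose

$$
c_{k+1}\ge a_{k+1}\max\{1,|\lambda^{k+1}|^2,|\mu^{k+1}|^2\}. \tag{1}
$$

*Step 2.* Let $x^{k+1}$ be a global minimizer of $L(\cdot,\lambda^{k+1},\mu^{k+1},c_{k+1})$.

*Step 3.* Stop if $x^{k+1}$ is feasible and $(\lambda^{k+1},\mu^{k+1})\in\Lambda(x^{k+1})$. Otherwise increase $k$ by one and return to Step 1.

**Remark 2.** The choice $a_k=k$ gives the algorithm of [21]. A *run* is an infinite sequence generated by Algorithm 1. It is *minimal* if equality always holds in (1). If the algorithm stops at $x^k$, complementarity gives $\min L=f(x^k)\ge v$. Hence it cannot stop at an iteration where $\min L<v$.

Write $G=(g,h)$, and let $E$ index its equality components. Put

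$$
z^k=(\lambda^k,\mu^k),\qquad t^k=c_kG(x^k),\qquad \Delta^k=z^{k+1}-z^k .
$$

Let $\hat t^k$ be $t^k$ with its inequality components replaced by their positive parts. The letter $C$ denotes constants independent of $k$. Step 2 gives

$$
\nabla f(x^k)+G'(x^k)^Tz^{k+1}=0\qquad(k\ge1). \tag{2}
$$

By $(A_1)$–$(A_3)$ we have $\phi'>0$ and $\phi(t)\ge t$. Consequently, for $\lambda\ge0$,

$$
U(t,\lambda)\ge\lambda+t\quad(t\ge0),\qquad U(t,\lambda)\le(\lambda+\phi(t))_+\le\lambda\quad(t\le0). \tag{3}
$$

In particular, a nonzero $\Delta_i^k$ has the sign of $t_i^k$. Moreover,

$$
\text{if }\lambda_i^k\to\bar\lambda_i,\text{ then }\limsup_k t_i^k\le0,\text{ and }t_i^k\to0\text{ when }\bar\lambda_i>0. \tag{4}
$$

The first lemma is essentially contained in [21].

**Lemma 3.** *Every limit point of the primal sequence of a run solves $(P)$. If $x^k\to x^*$, then $|\hat t^k|^2=o(c_k)$, and $\lambda_i^k=0$ for large $k$ whenever $g_i(x^*)<0$.*

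**Proof.** We have $L\le f$ on the feasible set. Using $(\phi(t)+\lambda)_+\ge t_+$ and $(t+\mu)^2\ge t^2/2-\mu^2$, we obtain for $k\ge1$

$$
f(x^k)+\frac{|\hat t^k|^2}{4c_k}\le v+\frac{|z^k|^2}{c_k}\le v+\frac2{a_k}. \tag{5}
$$

Hence the constraint violation $\hat t^k/c_k$ tends to $0$, and limit points are optimal. If $x^k\to x^*$, then $f(x^k)\to v$, so (5) gives $|\hat t^k|^2=o(c_k)$. If $g_i(x^*)<0$, then $t_i^k\to-\infty$, and (3) gives $\lambda_i^{k+1}\le(\lambda_i^k-1)_+$ for large $k$. □

We next change the scale of the multipliers so that, to first order, the update adds $t$. Let

$$
H(\lambda)=\kappa^{-1}\ln(1+\kappa\lambda)\quad(\kappa>0),\qquad H(\lambda)=\lambda\quad(\kappa=0).
$$

Condition $(B)$ comes from the second-order term.

**Lemma 4.** *Let $\kappa>0$, and define*

$$
q(\lambda)=\frac{2\kappa+(\phi'''(0)-\kappa^2)\lambda}{2(1+\kappa\lambda)} .
$$

*(a) As $t\to0$, uniformly for bounded $\lambda\ge0$,*

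$$
H(U(t,\lambda))-H(\lambda)\ge t+q(\lambda)t^2+o(t^2),
$$

*with equality when $U(t,\lambda)>0$.*

*(b) Suppose $\phi'''(0)<\kappa^2$. For every $R$ there is $T\ge0$ such that, for all $t\in\mathbb R$ and $\lambda\ge0$,*

$$
U(t,\lambda)>T\ \text{ and }\ |U(t,\lambda)-\lambda|\le R\quad\Longrightarrow\quad H(U(t,\lambda))-H(\lambda)\le t .
$$

**Proof.** (a) The number $U(t,\lambda)$ is the positive part of

$$
u=(\phi(t)+\lambda)\phi'(t)=\lambda+(1+\kappa\lambda)t+\tfrac12\big(3\kappa+\phi'''(0)\lambda\big)t^2+o(t^2).
$$

Taylor's formula gives $H(u)-H(\lambda)=t+q(\lambda)t^2+o(t^2)$, and $H$ is increasing.

(b) There are $\tau,\delta,C>0$ such that, for $|t|\le\tau$,

$$
e^{\kappa t}-\phi'(t)\ge\delta t^2,\qquad 1+\kappa\phi(t)\phi'(t)-e^{\kappa t}\le Ct^2 .
$$

For such $t$, if $U>0$, then

$$
1+\kappa U-e^{\kappa t}(1+\kappa\lambda)\le(C-\kappa\delta\lambda)t^2 .
$$

This gives the conclusion once $\lambda\ge C/(\kappa\delta)$.

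For $t\ge\tau$ we have $U\ge\lambda\phi'(\tau)$, and for $t\le-\tau$ we have $U\le\lambda\phi'(-\tau)$. Since $\phi'(-\tau)<1<\phi'(\tau)$, the bound $|U-\lambda|\le R$ forces $|t|<\tau$ when $\lambda$ is large. As $\lambda\ge T-R$, a large $T$ suffices. □

We now recall the constraint qualifications. Let $x^*$ be feasible, with active inequality set $I$.

- The *relaxed constant rank condition* (RCRCQ) [18] requires $G_S'(x)$ to have constant rank near $x^*$ whenever $E\subseteq S\subseteq I\cup E$.
- *Constant rank of the subspace component* (CRSC) [4] requires this only for $S=J:=I_0\cup E$, where

$$
I_0=\Big\{i\in I:\ -\nabla g_i(x^*)\in\operatorname{cone}\{\nabla g_j(x^*)\}_{j\in I}+\operatorname{span}\{\nabla h_j(x^*)\}_j\Big\}.
$$

Affine constraints satisfy RCRCQ. Both RCRCQ and MFCQ imply CRSC.

**Lemma 5.** *Let $G_S(x^*)=0$, let $G_S'$ have constant rank near $x^*$, and put $W_S=\ker G_S'(x^*)^T$. For $x$ near $x^*$, $w\in W_S$ and $z\in\mathbb R^S$,*

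$$
|\langle w,G_S(x)\rangle|\le C|w|\,|G_S(x)|^2, \tag{6}
$$

$$
\operatorname{dist}(z,W_S)\le C\big(|G_S'(x)^Tz|+|G_S(x)|\,|z|\big). \tag{7}
$$

*If $G_S$ is affine, the left side of (6) is zero.*

**Proof.** Let $N\subseteq S$ index a basis of the gradients at $x^*$. By the constant rank theorem, $G_S=\Theta\circ G_N$ near $x^*$, where $\Theta$ is $C^2$ and $\Theta(0)=0$. Then $W_S=\ker\Theta'(0)^T$, and Taylor's formula gives (6). Since $G_N'(x)$ has full row rank, $|\Theta'(G_N(x))^Tz|\le C|G_S'(x)^Tz|$. Lipschitz continuity of $\Theta'$ now gives (7). The affine case is immediate. □

The update in Lemma 4(b) is under control only for large multipliers. We therefore need a Lyapunov function that ignores the small ones. Its construction is in the spirit of the boundedness theorems for successive projections [1, 6, 17] and for the polyhedral Skorokhod problem [10]. It uses a Bregman distance, as is customary for nonquadratic multiplier methods [11].

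We also use Hoffman's bound [14]: the distance to the solution set of a consistent finite linear system is at most a constant times the violation of that system.

Let $W$ be a subspace of a Euclidean space and let $P$ be a set of coordinates. Put

$$
\Omega=\{z:z_i\ge0\ \text{for }i\in P\},\qquad K=W\cap\Omega .
$$

Let $\mathbf H(z)=(H_i(z_i))_i$, where $H_i=H$ for $i\in P$ and $H_i$ is the identity otherwise. For $w,z\in\Omega$ define

$$
D(w,z)=\sum_i\int_{z_i}^{w_i}\big(H_i(u)-H_i(z_i)\big)\,du .
$$

Then $0\le D(w,z)\le|w-z|^2/2$, and $D(0,z)\to\infty$ as $|z|\to\infty$ in $\Omega$. Also,

$$
D(w',z)=D(w,z)+D(w',w)+\langle w'-w,\mathbf H(w)-\mathbf H(z)\rangle. \tag{8}
$$

**Lemma 6.** *Given $\rho,T\ge0$, there are a function $V:\Omega\to\mathbb R$ and a constant $C_0$ such that the following hold for every $z\in\Omega$ with $\operatorname{dist}(z,K)\le\rho$.*

*(a) $|V(z)-D(0,z)|\le C_0$.*

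*(b) There is $w\in K$ such that $|w|\le C_0(1+|z|)$, $w_i=0$ whenever $i\in P$ and $z_i\le T$, and*

$$
V(z)-V(z')\le\langle w,\mathbf H(z)-\mathbf H(z')\rangle\qquad\text{for all }z'\in\Omega .
$$

**Proof.** We first note that $D(w,z)\le\sigma$ implies

$$
|\mathbf H(w)-\mathbf H(z)|\le C(\sigma),\qquad |w_i|\le C(\sigma)(1+|z_i|)\quad\text{for all }i. \tag{9}
$$

This is clear where $H_i$ is the identity. For a logarithmic coordinate, put $u=\ln\frac{1+\kappa z_i}{1+\kappa w_i}$. Its contribution to $D$ is $\kappa^{-2}(1+\kappa w_i)(e^u-1-u)$. This bounds $|u|$ in terms of $\sigma$, and (9) follows.

Let $\nu(w)$ be the number of $i\in P$ with $w_i=0$. Suppose that $w\in K$, that $D(w,z)\le\sigma$, and that some $i\in P$ has $w_i>0$ and $z_i\le T$. Apply Hoffman's bound to the face of $K$ on which coordinate $i$ and all zero $P$-coordinates of $w$ vanish. There are finitely many faces, so we obtain $w'\in K$ with

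$$
\nu(w')>\nu(w),\qquad |w'-w|\le Cw_i .
$$

By (8) and (9), $D(w',z)\le\Gamma(\sigma)$ for a number $\Gamma(\sigma)\ge0$ independent of $w$ and $z$.

Set $\sigma_0=\rho^2/2$ and $\sigma_{j+1}=\sigma_j+\Gamma(\sigma_j)+1$. Define

$$
V(z)=D(0,z)-\min_{w\in K}\big[D(w,z)-\sigma_{\nu(w)}\big]
=\max_{w\in K}\big[\langle w,\mathbf H(z)\rangle-D(w,0)+\sigma_{\nu(w)}\big].
$$

The two expressions agree by (8). The minimum is attained because its objective is lower semicontinuous and, by (9), has bounded sublevel sets.

Let $\operatorname{dist}(z,K)\le\rho$, let $w$ be a minimizer, and put $j=\nu(w)$. Testing with the Euclidean projection of $z$ onto $K$ shows that the minimum is at most $0$. Hence $D(w,z)\le\sigma_j\le\sigma_{|P|}$. This gives (a) and, by (9), the bound on $|w|$.

If some $i\in P$ had $w_i>0$ and $z_i\le T$, the point $w'$ constructed above would satisfy

$$
D(w',z)-\sigma_{\nu(w')}\le\Gamma(\sigma_j)-\sigma_{j+1}<-\sigma_j\le D(w,z)-\sigma_j ,
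$$

contradicting minimality. The last inequality in (b) follows by using $w$ in the maximum defining $V(z')$. □

We can now extend the boundedness assertion of [21, Theorem 7].

**Theorem 7.** *Assume $(B)$, and consider a run with $x^k\to x^*$. Suppose that either the constraints are affine, or CRSC holds at $x^*$ and $(S)$ holds. Then $\{z^k\}$ is bounded, and its limit points belong to $\Lambda(x^*)$.*

**Proof.** CRSC holds in both cases. By Lemma 3 we may discard the inactive constraints. All statements below concern large $k$.

*Step 1: reduction to $J$.* By Farkas' lemma and the definition of $I_0$, there is $d$ with $G_J'(x^*)d=0$ and $\langle\nabla g_i(x^*),d\rangle<0$ for $i\in I\setminus I_0$. By constant rank, the projection $d^k$ of $d$ onto $\ker G_J'(x^k)$ tends to $d$. Multiplying (2) by $d^k$ shows that $\lambda_i^k$ is bounded for $i\in I\setminus I_0$. Hence $G_J'(x^k)^Tz_J^{k+1}$ is bounded. From now on, restrict all vectors to $J$ and write $W=W_J$.

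*Step 2: estimates for $t^k$.* Each $i\in I_0$ occurs with positive coefficient in a linear relation among the active gradients whose inequality coefficients are nonnegative. Every inequality index occurring in such a relation belongs to $I_0$. Adding these relations gives $\bar w\in W$ with $\bar w_i>0$ for all $i\in I_0$.

By (6), $\langle\bar w,t^k\rangle=o(|t^k|)$, and therefore $|t^k|\le C|\hat t^k|$. Together with (3), Lemma 3 and (1), this yields

$$
|t^k|\le C|\Delta^k|,\qquad \frac{|t^k|^2}{c_k}\to0,\qquad \frac{(1+|z^k|)\,|t^k|}{c_k}\to0. \tag{10}
$$

Since $|z^{k+1}|\le|z^k|+|\Delta^k|$, estimate (7) gives

$$
\operatorname{dist}(z^{k+1},W)\le C+o(1)\,|\Delta^k|. \tag{11}
$$

*Step 3: the increments are bounded.* Otherwise, choose a subsequence on which $|\Delta^k|\to\infty$, $|\Delta^k|\ge|\Delta^{k-1}|$, and $\Delta^k/|\Delta^k|\to w$. By (11), $w\in W$. For $i\in\operatorname{supp}w$, the number $t_i^k$ has the sign of $w_i$. So (6) gives

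$$
\sum_i|w_i|\,|t_i^k|=\langle w,t^k\rangle\le C|t^k|^2/c_k\to0 .
$$

Fix $i\in\operatorname{supp}w$. Since $|U(t,\lambda)-\lambda|\le C(1+\lambda)|t|$ for small $t$, (10) gives

$$
|\Delta_i^k|\le C(1+|z^k|)\,|t^k|^2/c_k=o(|\Delta^k|).
$$

This contradicts $w_i\ne0$. Thus $\Delta^k$, $t^k$ and $\operatorname{dist}(z^k,W)$ are bounded.

*Step 4: the Lyapunov estimate.* Take $P=I_0$. By Hoffman's bound, $\operatorname{dist}(z^k,K)\le\rho$ for some $\rho$. There is $T$ such that

$$
i\in I_0,\ \ \lambda_i^{k+1}>T\quad\Longrightarrow\quad H(\lambda_i^{k+1})-H(\lambda_i^k)\le t_i^k .
$$

Indeed, $T=0$ works for the identity, and Lemma 4(b) applies otherwise.

Let $V$ be given by Lemma 6, and let $w$ be its vector at $z^{k+1}$. Then

$$
V(z^{k+1})-V(z^k)\le\langle w,\mathbf H(z^{k+1})-\mathbf H(z^k)\rangle\le\langle w,t^k\rangle .
$$

The right side vanishes for affine constraints. In general, (6) and (1) bound it by $C(1+|z^k|)/c_k\le C'/a_k$. In either case of the theorem, $V(z^k)$ is bounded above. By Lemma 6(a), so is $D(0,z^k)$, and hence $\{z^k\}$ is bounded. The assertion about limit points follows from (2) and Lemma 3. □

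For the identity, the same lemma applied at small scales gives convergence.

**Theorem 8.** *Let $\phi(t)\equiv t$, and consider a run with $x^k\to x^*$. Suppose that either the constraints are affine, or RCRCQ holds at $x^*$ and $(S)$ holds. Then $z^k$ converges to a point of $\Lambda(x^*)$.*

**Proof.** Restrict all vectors to $I\cup E$ and put $W=W_{I\cup E}$. By Theorem 7, $\{z^k\}$ is bounded. Let $\bar z$ be a limit point and put $P=\{i\in I:\bar z_i=0\}$. By (2), $\operatorname{dist}(z^k-\bar z,W)\to0$. Since $z^k-\bar z\in\Omega$, Hoffman's bound gives $\operatorname{dist}(z^k-\bar z,K)\to0$.

We claim that $\Delta^k\to0$. Suppose instead that $\Delta^k\to w\ne0$ on a subsequence. Then $w\in W$. Put $S=E\cup\operatorname{supp}w$. On $\operatorname{supp}w$, the number $t_i^k$ has the sign of $w_i$ and $|t_i^k|\ge|\Delta_i^k|$. On the rest of $S$, $t_i^k=\Delta_i^k\to0$. Thus $\langle w_S,t_S^k\rangle/|t_S^k|$ stays away from zero, contradicting (6).

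Take $V$ from Lemma 6 with $\rho=1$ and $T=0$. For $\eta>0$ put $V_k=\eta^2V((z^k-\bar z)/\eta)$. For large $k$,

$$
\big|V_k-\tfrac12|z^k-\bar z|^2\big|\le C_0\eta^2 .
$$

Choose $r_0>0$ smaller than every $\bar z_i$ with $i\in I\setminus P$. If $|z^{k+1}-\bar z|\le r_0$, the vector $w$ of Lemma 6 at $(z^{k+1}-\bar z)/\eta$ is supported in $S=E\cup\{i:\lambda_i^{k+1}>0\}$. On this set $\Delta^k_S=t^k_S$. Hence (6) gives

$$
V_{k+1}-V_k\le\eta\langle w_S,t_S^k\rangle\le e_k,
$$

where $e_k=0$ in the affine case and $e_k=C_\eta/a_k$ otherwise.

Put $C_1=(3+4C_0)^{1/2}$ and take $\eta\le r_0/(C_1+1)$. Choose a large $j$ such that $|z^j-\bar z|\le\eta$, $\sum_{k\ge j}e_k\le\eta^2$, and $|\Delta^k|\le\eta$ for $k\ge j$. The last two displays show inductively that $|z^k-\bar z|\le C_1\eta$ for all $k\ge j$. Since $\eta$ is arbitrarily small, $z^k\to\bar z$. □

## 3 Counterexamples

We now show that the conditions in Theorems 7 and 8 are necessary. In Examples 10–13 the subproblem minimizers oscillate around a degenerate solution. The oscillations tend to zero, but their higher-order effects on the multipliers accumulate.

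Call $F\in C^\infty(\mathbb R)$ a *well* if $F(0)=0$, $F>0$ elsewhere, $F(x)=o(x^2)$ at $0$, and $F(x)\ge x^2$ for large $|x|$. For example, $x^4$ is a well.

To construct flatter wells, let $\omega_\varepsilon$ vanish on $[-2\varepsilon,\varepsilon]$ and equal $\exp\big(-1/((x-\varepsilon)(x+2\varepsilon))\big)$ elsewhere. Let $\chi:\mathbb R\to[0,1]$ be smooth, vanish near $0$, and equal $1$ for large $|x|$. For $\varepsilon_n\downarrow0$ and summable $\gamma_n>0$, put

$$
F(x)=x^2\chi(x)+\sum_n\gamma_n\,\omega_{\varepsilon_n}(x). \tag{12}
$$

Each differentiated series converges locally uniformly and vanishes at $0$, so $F$ is a well. For large $n$,

$$
F\le\sum_{j>n}\gamma_j\qquad\text{on }[-2\varepsilon_n,\varepsilon_n].
$$

We can prescribe any positive bound on this tail after choosing $\gamma_1,\dots,\gamma_n$. In particular, for any $\varepsilon_k\downarrow0$ there is a well satisfying

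$$
a_kF(\pm\varepsilon_k)\le\varepsilon_k^3\qquad\text{for large }k. \tag{13}
$$

The variables in Examples 10–13 are $(x,y)\in\mathbb R^d\times\mathbb R^d$, with $d=1$ or $2$. The objective is

$$
f(x,y)=\sum_{i=1}^dF_i(x_i)+\langle x+p,y\rangle+|y|^2, \tag{14}
$$

where the $F_i$ are wells and $p\in\mathbb R^d$. The constraints are polynomials in $y$ that vanish at $0$. Put $s^k=c_ky^k$. In the variable $s=c_ky$, the $k$th subproblem minimizes

$$
c_kL=c_k\sum_iF_i(x_i)+\langle x,s\rangle+\Psi_k(s), \tag{15}
$$

where $\Psi_k$ collects the remaining terms and $\Psi_k(0)=0$. Replacing $x_i^k$ by $0$ in (15) gives

$$
c_kF_i(x_i^k)\le|x_i^k|\,|s_i^k|. \tag{16}
$$

**Lemma 9.** *Suppose that the origin is the only solution of such a problem.*

*(a) Algorithm 1 is well defined, never stops, and $(x^k,y^k)\to0$.*

*(b) If $\{z^k\}$ is bounded, there is $\delta>0$ such that, for all $k\ge1$ and $0<\varepsilon\le\delta$,*

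$$
c_kF_i(\pm\varepsilon)\le\delta\varepsilon^2\ \text{ for some }i\quad\Longrightarrow\quad|s^k|\ge\delta\varepsilon .
$$

**Proof.** We begin with (b). The maps $s\mapsto c_kG(s/c_k)$ have uniformly bounded first and second derivatives near $0$. Also, $U(\cdot,\lambda)$ is Lipschitz near $0$, uniformly for bounded $\lambda$. Hence all $\nabla\Psi_k$ are $M$-Lipschitz on a common ball $|s|\le\sigma$, for some $M\ge1$.

Put $\delta=\min\{\sigma,1/(4M)\}$ and $b=\nabla\Psi_k(0)$. We may assume $|s^k|\le\sigma$. Stationarity in $s$ gives $|x^k+b|\le M|s^k|$, so the minimum of (15) is at least $-\frac32M|s^k|^2$.

Now take $x=\pm\varepsilon e_i$, with the sign chosen so that $\langle x,b\rangle\ge0$, and take $s=-x/M$. At this point (15) is at most

$$
c_kF_i(\pm\varepsilon)-\frac{\varepsilon^2}{2M}\le-\frac{\varepsilon^2}{4M}.
$$

Therefore $|s^k|\ge\varepsilon/(\sqrt6M)\ge\delta\varepsilon$.

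For (a), note that $f$ is coercive. So the subproblems have solutions, and the iterates are bounded by (5). For each fixed $k$, the same test point with small $\varepsilon$ gives $\min L<0=v$, because $F_i(\pm\varepsilon)=o(\varepsilon^2)$. Remark 2 and Lemma 3 complete the proof. □

In a minimal run with bounded multipliers, $c_k=O(a_k)$. For $d=1$, a well satisfying (13) then forces $|s^k|\ge\delta\varepsilon_k$ for all large $k$.

The next two examples show that $(B)$ is necessary. Every example below holds for every starting point.

**Example 10.** *Let $\kappa>0$ and $\phi'''(0)\ge\kappa^2$. There is a well $F$ such that every minimal run on*

$$
\min\ F(x)+xy+y^2\quad\text{s.t.}\quad y\le0,\ \ -y\le0
$$

*has unbounded multipliers. If $(S)$ fails, one may take $F(x)=x^4$.*

**Proof.** The origin is the only solution. Suppose that the multipliers are bounded. By (2),

$$
\lambda_1^{k+1}-\lambda_2^{k+1}=-x^k-2y^k\to0 .
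$$

By (3), $|s^k|\le|\Delta_1^k-\Delta_2^k|$, so $s^k\to0$. The function $q$ has a positive minimum on every compact subset of $[0,\infty)$. Lemma 4(a), applied with $t=\pm s^k$, shows that $H(\lambda_1^k)+H(\lambda_2^k)$ eventually increases by at least a fixed positive multiple of $|s^k|^2$ at each step. Hence $\sum|s^k|^2<\infty$.

If $F$ satisfies (13) with $\varepsilon_k=k^{-1/2}$, this contradicts Lemma 9. If $F(x)=x^4$, apply Lemma 9(b) with $\varepsilon=(\delta/c_k)^{1/2}$. It gives $|s^k|^2\ge\delta^3/c_k$ for large $k$, a contradiction when $(S)$ fails. □

When $\kappa=0$, the leading nonlinear term is odd and cancels over a symmetric oscillation. We therefore use the freedom in (1) to produce asymmetric cycles of length three.

**Example 11.** *Let $\phi$ be nonlinear with $\kappa=0$. There are a well $F$ and a choice of penalties satisfying (1) for which the multipliers are unbounded on*

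$$
\min\ F(x)+(x+1)y+y^2\quad\text{s.t.}\quad y\le0,\ \ -2y\le0 .
$$

**Proof.** By $(A_4)$ and convexity, $\phi'(t)=1+\alpha t^r+o(|t|^r)$ with $\alpha>0$ and $r\ge3$ odd. Uniformly for bounded $\lambda$,

$$
(\phi(t)+\lambda)\phi'(t)=\lambda+t+\alpha\lambda t^r+o(|t|^r). \tag{17}
$$

*Construction.* Put $\varepsilon_n=1/n!$. Divide the indices $k\ge1$ into consecutive stages, with stage $n$ consisting of $\varepsilon_n^{-r}$ triples. We construct (12) inductively. Given $\gamma_n$, choose $M_n\ge\varepsilon_n^{-2}$ so that

- $M_n\ge na_k$ for every $k$ in stages $1,\dots,n$;
- $M_n\gamma_n\omega_{\varepsilon_n}>1$ outside $(1+1/n)[-2\varepsilon_n,\varepsilon_n]$.

Then require $M_n\sum_{j>n}\gamma_j\le\varepsilon_n^3$. In each triple of stage $n$ use the penalties $M_n,M_n,M_{n+2}$, increased if necessary to satisfy (1).

*The cycles.* Suppose that the multipliers are bounded. Then no increase is needed for large $n$. Put $b_k=\lambda_1^k-2\lambda_2^k+1$. By (2), $b_{k+1}=-x^k-2y^k\to0$. By (3),

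$$
b_{k+1}-b_k\ge s^k\quad(s^k\ge0),\qquad b_{k+1}-b_k\le4s^k\quad(s^k\le0). \tag{18}
$$

Thus $s^k\to0$. Convexity and (17) also give, as $s\to0$ and $k\to\infty$,

$$
b_ks\le\Psi_k(s)\le b_ks+\big(\tfrac52+o(1)\big)s^2 .
$$

Consider a triple $k,k+1,k+2$ in stage $n$, and write $\varepsilon=\varepsilon_n$. The following estimates are uniform over these triples as $n\to\infty$. By (16), $x^k$ and $x^{k+1}$ lie in $(1+1/n)[-2\varepsilon,\varepsilon]$, while $x^{k-1}$ and $x^{k+2}$ are $o(\varepsilon)$. The four corresponding values of $y$ are $o(\varepsilon)$. Hence $b_k,b_{k+3}=o(\varepsilon)$, and $s^k,s^{k+1},s^{k+2}=O(\varepsilon)$.

For $j=k,k+1$, Lemma 9 gives $|s^j|\ge\delta\varepsilon$. Since $x^j$ minimizes $M_nF(x)+xs^j$,

$$
x^j=-2\varepsilon+o(\varepsilon)\ \text{ if }s^j>0,\qquad x^j=\varepsilon+o(\varepsilon)\ \text{ if }s^j<0 .
$$

If $s^k<0$, then (18) gives $|s^k|\le\varepsilon/4+o(\varepsilon)$. The minimum of (15) would then be at least $-\varepsilon^2/4+o(\varepsilon^2)$. But the point $(x,s)=(-2\varepsilon,2\varepsilon/5)$ has value at most $-2\varepsilon^2/5+o(\varepsilon^2)$. So $s^k>0$.

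If also $s^{k+1}>0$, then $b_{k+2}-b_{k+1}=o(\varepsilon)$, contradicting (18). The three increments of $b$ are therefore $2\varepsilon,-3\varepsilon,\varepsilon$, up to $o(\varepsilon)$.

*The drift.* Since $\lambda_2^j\ge\frac12-o(1)$, taking the positive part affects only the update of $\lambda_1$. Let $\tau_j\ge0$ be the amount it adds. Put $Q_j=2\lambda_1^j+\lambda_2^j$ and $A=2^r\lambda_2^k-2\lambda_1^k$. The number $A$ is bounded, and $A\ge2-2b_k\ge1$. For $j$ in the triple, (17) gives

$$
b_{j+1}-b_j=5s^j+\tau_j+o(\varepsilon),\qquad Q_{j+1}-Q_j=2\tau_j-\alpha A\,(s^j)^r+o(\varepsilon^r).
$$

If $\tau_k+\tau_{k+1}+\tau_{k+2}\ge\varepsilon^2$, then $Q_{k+3}-Q_k\ge\varepsilon^r$ for large $n$. Otherwise $(s^k,s^{k+1},s^{k+2})=\frac\varepsilon5(2,-3,1)+o(\varepsilon)$, and

$$
Q_{k+3}-Q_k\ge\alpha\,5^{-r}(3^r-2^r-1)\,\varepsilon^r+o(\varepsilon^r).
$$

Every late stage thus raises $Q$ by at least a fixed positive amount, contradicting boundedness. □

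The next example shows that convergence can fail even when the constraints are affine and MFCQ holds.

**Example 12.** *Let $\kappa>0$. There are $\beta>0$ and wells $F_1,F_2$ such that the problem with objective (14), $p=(-\beta,0)$, and constraints*

$$
y_1+y_2\le0,\qquad y_1-y_2\le0,\qquad 2y_1\le0
$$

*has the origin as its only solution and satisfies MFCQ, but no minimal run has convergent multipliers.*

**Proof.** MFCQ is evident. Since $q(0)=\kappa$, we can choose $\beta$ so that $\kappa/2<q<2\kappa$ on $[0,\beta]$. Take $\chi=1$ for $|x|\ge\beta/2$, and $\varepsilon_n=1/n!$. Define $F_1$ and $F_2$ by (12), summing over odd and even $n$, respectively.

Choose the coefficients inductively. Given $\gamma_n$, with $n\ge2$, choose a block $B_n$ of $1+\varepsilon_{n-1}^{-2}$ consecutive indices, later than the previous blocks, on which

$$
a_k\ge1/\varepsilon_n,\qquad a_k\gamma_n\omega_{\varepsilon_n}(x)>1\quad\text{for }|x|\ge3\varepsilon_n .
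$$

Then require $a_k\sum_{j>n}\gamma_j\le\varepsilon_n^2$ for $k\in B_n$.

At a feasible point, put $\xi=\max_i|x_i|$. Since $y_1\le-|y_2|$,

$$
f\ge F_1(x_1)+F_2(x_2)+(\beta-2\xi)|y_1|+|y|^2 .
$$

For $\xi\le\beta/2$, this is positive away from the origin. For $\xi>\beta/2$, it is at least $\xi^2-(\xi-\beta/2)^2>0$. Thus the origin is the only solution.

Suppose that $\lambda^k\to\bar\lambda$ in a minimal run. By (2),

$$
\lambda_1^{k+1}+\lambda_2^{k+1}+2\lambda_3^{k+1}=\beta-x_1^k-2y_1^k,\qquad
\lambda_1^{k+1}-\lambda_2^{k+1}=-x_2^k-2y_2^k. \tag{19}
$$

Hence $\bar\lambda_1=\bar\lambda_2$ and $\bar\lambda_1+\bar\lambda_3=\beta/2$. Since $t_3^k=t_1^k+t_2^k$, property (4) implies $s^k\to0$.

For large $n$ and $k\in B_n$, Lemma 9 gives $|s^k|\ge\delta\varepsilon_{n-1}$. Here we apply it to the well that does not contain $\omega_{\varepsilon_n}$. Also $|y^k|\le\varepsilon_n$. By (16), $|x_1^k|\le3\varepsilon_n$ if $n$ is odd, and $|x_2^k|\le3\varepsilon_n$ if $n$ is even. For $k-1,k\in B_n$, subtracting consecutive instances of (19) therefore gives

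$$
\Delta_1^k+\Delta_2^k+2\Delta_3^k=o(|s^k|)\quad(n\text{ odd}),\qquad
\Delta_1^k-\Delta_2^k=o(|s^k|)\quad(n\text{ even}). \tag{20}
$$

Put $Q_k=H(\lambda_1^k)+H(\lambda_2^k)-H(\lambda_3^k)$. In the expansion of $Q_{k+1}-Q_k$ by Lemma 4(a), the linear terms cancel. The quadratic terms equal $\mathcal Q(s^k)+o(|s^k|^2)$, where

$$
\mathcal Q(s)=2q(\bar\lambda_1)(s_1^2+s_2^2)-4q(\bar\lambda_3)s_1^2 .
$$

*Case 1: $\bar\lambda_3>0$.* Lemma 4(a) gives $Q_{k+1}-Q_k\ge\mathcal Q(s^k)+o(|s^k|^2)$. We may write $\Delta_i^k=\theta_it_i^k$, where $0\le\theta_i\le1+\kappa\bar\lambda_i+o(1)$, and $\theta_i\to1+\kappa\bar\lambda_i$ if $\bar\lambda_i>0$. In particular, $|\theta_1-\theta_2|\le1+o(1)$ and $\theta_3\ge1$ for large $k$. For odd $n$, (20) reads

$$
(\theta_1+\theta_2+4\theta_3)s_1^k+(\theta_1-\theta_2)s_2^k=o(|s^k|).
$$

Thus $|s_1^k|\le(\frac14+o(1))|s_2^k|$. Since $\mathcal Q(s)\ge\kappa s_2^2-8\kappa s_1^2$, we obtain $Q_{k+1}-Q_k\ge\kappa|s^k|^2/3$.

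*Case 2: $\bar\lambda_3=0$.* Now $\bar\lambda_1=\bar\lambda_2>0$, so $Q_{k+1}-Q_k\le\mathcal Q(s^k)+o(|s^k|^2)$. For even $n$, (20) gives $s_2^k=o(|s^k|)$. Hence

$$
Q_{k+1}-Q_k\le\big(2q(\bar\lambda_1)-4\kappa+o(1)\big)|s^k|^2,
$$

where $2q(\bar\lambda_1)-4\kappa<0$.

In either case, $Q_k$ changes by at least a fixed positive amount across infinitely many blocks. This contradicts convergence. □

We turn to the weights $a_k$. The following problem has only equality constraints, so $\phi$ plays no role.

**Example 13.** *Suppose that $(S)$ fails. There is a well $F$ such that every minimal run on*

$$
\min\ F(x)+xy+y^2\quad\text{s.t.}\quad y=0,\ \ y+y^2=0
$$

*has unbounded multipliers, although every subfamily of constraint gradients has constant rank near the solution.*

**Proof.** The origin is the only solution, and near it every nonempty subfamily has rank one. Put $\varepsilon_k=\big(\sum_{j\le k}1/a_j\big)^{-1/2}$ and choose $F$ satisfying (13). By the Abel–Dini theorem, dividing the terms of a divergent positive series by its partial sums leaves a divergent series. Thus $\sum\varepsilon_k^2/a_k=\infty$.

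If the multipliers were bounded, Lemma 9 would give, for large $k$,

$$
(\mu_2^{k+1}-\mu_1^{k+1})-(\mu_2^k-\mu_1^k)=\frac{|s^k|^2}{c_k}\ge\frac{\delta^2\varepsilon_k^2}{Ca_k}.
$$

Summation gives a contradiction. □

Finally, RCRCQ cannot be replaced by MFCQ in Theorem 8. The example uses the familiar fact that, under MFCQ, different directions may require different multipliers; see [5].

**Example 14.** *Let $u(x)=xe^{-1/x^2}$, with $u(0)=0$. The $C^\infty$ problem*

$$
\min\ \tfrac12(y+1)^2\quad\text{s.t.}\quad 2u(x)-|u(x)|-y\le0,\qquad -2u(x)-|u(x)|-y\le0
$$

*satisfies MFCQ at its only solution, the origin. For any penalties satisfying (1), Algorithm 1 does not stop, its primal iterates converge, and its multipliers do not.*

**Proof.** The feasible set is $\{y\ge|u(x)|\}$, and both constraint gradients at the origin equal $(0,-1)$. The subproblems are coercive, and (5) bounds the primal iterates. With $s=cy$ and $\zeta=cu(x)$,

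$$
c(L-v)=s+\frac{s^2}{2c}+\psi(t_1,\lambda_1)+\psi(t_2,\lambda_2),\qquad t_{1,2}=\pm2\zeta-|\zeta|-s. \tag{21}
$$

Let $\lambda\ne0$, say with $\lambda_1\le\lambda_2$. At $s=0$ and small $\zeta>0$, the value of (21) is $(\lambda_1-3\lambda_2)\zeta+o(\zeta)<0$, independently of $c$. Every KKT multiplier is nonzero, so the algorithm cannot stop by Remark 2. By Lemma 3, $(x^k,y^k)\to0$.

Suppose that $\lambda^k\to\bar\lambda$. Then $\bar\lambda_1+\bar\lambda_2=1$. Using a fixed test point for $\bar\lambda$, we see that the minimum values of (21) have negative upper limit. On the other hand, (4) and $\psi(t,\lambda)\ge-\lambda^2/2$ give

$$
s^k\ge-\max_it_i^k\ge-o(1),\qquad \psi(t_i^k,\lambda_i^k)\ge-o(1).
$$

So their lower limit is nonnegative, a contradiction. □

Combining the two sections gives the classification.

**Theorem 15.** *Assume $(A_1)$–$(A_4)$ and $0<a_k\to\infty$. For each row of Table 1, consider all problems $(P)$ and all runs of Algorithm 1 whose primal iterates converge to a point satisfying the hypothesis of that row. The multipliers of all these runs are bounded, respectively convergent, if and only if the stated condition holds.*

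Table 1: Necessary and sufficient conditions

| Hypothesis | Bounded multipliers | Convergent multipliers |
|---|---|---|
| Affine constraints | $(B)$ | $\phi(t)\equiv t$ |
| RCRCQ | $(B)$ and $(S)$ | $\phi(t)\equiv t$ and $(S)$ |
| CRSC | $(B)$ and $(S)$ | no choice of $\phi$ and $a_k$ |

**Proof.** Sufficiency is Theorems 7 and 8. For necessity, note that each class of problems contains the preceding one. If $(B)$ fails, Example 10 or 11 gives unbounded multipliers with affine constraints. If $\phi$ is nonlinear, Example 11 or 12 gives nonconvergent multipliers with affine constraints. If $(S)$ fails, Example 13 gives unbounded multipliers under RCRCQ. Example 14 gives the last entry. □

## 4 Conclusion

Theorem 15 settles, under $(A_4)$, how far the dual guarantees of [21] extend to affine constraints, RCRCQ and CRSC.

The nonlinear test functions $\phi_2$ and $\phi_4$ of [21] have $(\phi''(0),\phi'''(0))=(\frac14,0)$ and $(1,0)$, so both satisfy $(B)$. Along convergent primal sequences they keep the multipliers bounded under affine constraints, but they lose the dual convergence guaranteed by the identity. The remaining nonlinear test function there, $\sinh$, is not convex and falls outside $(A_1)$.

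The factor $k$ in the original penalty rule is just too small for constant rank conditions. When $(B)$ holds, replacing it by $k\ln^2(k+1)$ extends the boundedness guarantee from MFCQ to CRSC.

Two cases remain outside our results. We have not classified functions violating $(A_4)$. For nonlinear $\phi$ with $\phi''(0)=0$, Example 11 uses nonmonotone penalties, as (1) permits, and we have not determined what happens if only minimal runs are allowed.
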